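# A Convexity Property That Characterizes Monotonicity in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

The domain and the range of a maximal monotone operator on a reflexive Banach space have convex closures (Minty [9], Rockafellar [12]). Zălinescu [18] discovered a convexity property of pairs: if $S$ and $T$ are maximal monotone, then $D:=\operatorname{gph}S-\operatorname{gph}(-T)$ satisfies ${}^{ic}D={}^{ic}(\operatorname{co}D)$. His proof uses the Fitzpatrick function, and hence the bilinearity of the coupling. The statement, however, involves only the cone $\{\langle x,x^*\rangle\ge0\}$. It makes sense for other cones, such as those defining accretive operators or nonexpansive maps.

In this note we prove a converse in finite dimensions. We consider double cones in $\mathbb R^{p+q}$ whose interior is filled by $p$-dimensional subspaces and whose exterior is filled by $q$-dimensional ones, with no regularity assumption on the boundary. Such a cone has the convexity property if and only if it is quadratic, or $\min\{p,q\}=1$ and it is bounded by a smooth convex cone and its opposite (Theorem 7). Within this class, ordinary monotonicity is therefore the only notion of monotone operator for which Zălinescu's theorem holds (Corollary 8). We also show that, among cones with $C^1$ boundary which admit a splitting with $p,q\ge2$, Minty's extension theorem [10] holds only for quadratic ones (Theorem 6).

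The problem that closes [18] was solved by Yao [17]. Outside reflexive spaces even the closure of a domain can be nonconvex, as Boţ [1] showed in connection with Yang's counterexample to the sum conjecture [16]. Monotone sets for general quadratic forms are studied in [15] and [8]. The converse results known to us concern cones built from norms. Grünbaum [5] and Schönbeck [14] proved converses of Kirszbraun's theorem. Crandall and Liggett [3] and Cernès [2] studied when maximal accretive operators are $m$-accretive. Reich [11] related the convexity of ranges to smoothness of the norm. We assume no norm and no convexity of the sections of the cone. Lemma 5 is classical in spirit, going back to Kneser's work [7] on projectively convex sets; we prove the version that we need.

In what follows $V$ is a real vector space of finite dimension. We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{bd}$, $\operatorname{co}$ for closure, interior, boundary and convex hull, and ${}^{ic}D$ for the intrinsic core of $D$, as in [18]. For $D\neq\emptyset$ the set ${}^{ic}(\operatorname{co}D)$ is relatively open and dense in $\operatorname{co}D$, so

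$$
{}^{ic}D={}^{ic}(\operatorname{co}D)\iff{}^{ic}(\operatorname{co}D)\subset D\ \Longrightarrow\ \operatorname{cl}D\text{ is convex}.\tag{1}
$$

A *double cone* is a set $K\subset V$ with $\emptyset\ne K\ne V$, $\mathbb RK\subset K$ and $K=\operatorname{cl}(\operatorname{int}K)$. Put

$$
U_+:=\operatorname{int}K,\qquad U_-:=V\setminus K,\qquad K_\pm:=\operatorname{cl}U_\pm=V\setminus U_\mp,\qquad\Sigma:=K_+\cap K_-.
$$

A set $A$ is *positive* if $A-A\subset K_+$ and *negative* if $A-A\subset K_-$. Maximality refers to inclusion. Replacing $K$ by $K_-$ interchanges the two signs, so we usually treat only one of them. We call $K$ *quadratic* if $K=\{Q\ge0\}$ for a quadratic form $Q$.

Let $p,q\ge1$ and $p+q=\dim V$. The cone $K$ is *split of type $(p,q)$* if $V=X\oplus Y$, where $\dim X=p$, $\dim Y=q$, $X\setminus\{0\}\subset U_+$ and $Y\setminus\{0\}\subset U_-$. It has *signature $(p,q)$* if $U_+\cup\{0\}$ is a union of $p$-dimensional subspaces and $U_-\cup\{0\}$ is a union of $q$-dimensional subspaces. In that case it is split. For the cone of monotone operators on $\mathbb R^n$, having signature $(n,n)$ expresses the fact that $\langle x,x^*\rangle>0$ implies $x^*=Mx$ for some positive definite matrix $M$.

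For a split cone we fix $X$, $Y$ and a scalar product with $X\perp Y$. The closed unit ball of a subspace $W$ is $\mathbb B_W$. By compactness there is $\lambda\ge1$ such that, for $x\in X$ and $y\in Y$,

$$
x+y\in K_+\ \Rightarrow\ |y|\le\lambda|x|,\qquad\quad x+y\in K_-\ \Rightarrow\ |x|\le\lambda|y|.\tag{2}
$$

Thus a positive set is the graph of a $\lambda$-Lipschitz map from a subset of $X$ into $Y$. We call it *entire* if that subset is $X$. Negative sets are graphs over subsets of $Y$, and the same term applies. Entire sets are maximal, and maximal sets have closed domains. By the Arzelà–Ascoli theorem, a sequence of entire positive sets meeting a fixed bounded set has a subsequence converging locally uniformly to an entire positive set.

We shall use two elementary facts.

**(F1)** *If a finite-dimensional space is the union of two closed proper subsets $\Gamma_\pm$ with $\mathbb R\Gamma_\pm\subset\Gamma_\pm$, then $\Gamma_+\cap\Gamma_-$ spans it. In particular, the zeros of an indefinite quadratic form span the space.*

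Otherwise some open half-space misses $\Gamma_+\cap\Gamma_-$. Being connected, it lies in one of the two sets, and that set is then the whole space.

**(F2)** *If $Q,Q'$ are quadratic forms, $Q$ is indefinite and $QQ'\ge0$, then $Q'$ is a nonnegative multiple of $Q$.*

Fix $a$ with $Q(a)>0$. If $Q(b)<0$, then $t\mapsto Q(b+ta)$ has two simple zeros, and $t\mapsto Q'(b+ta)$ vanishes at both. Hence $Q'(b)=Q(b)Q'(a)/Q(a)$ on an open set, and so everywhere.

The weakest form of the convexity property that we consider is the following.

**(C)** *The set $\operatorname{cl}(A-B)$ is convex whenever $A$ is maximal positive, $B$ is maximal negative, and one of them is a linear subspace.*

**Lemma 1.** *Let $K$ be split and satisfy (C). Then every bounded positive set lies in an entire positive set, and similarly for negative sets.*

*Proof.* Let $P$ be bounded and positive. By (2), $P\cup\{x\in X: |x|\ge R\}$ is positive for large $R$. Let $A$ be a maximal positive set containing it, and let $X_0\subset X$ be the domain of $A$. The set $A-Y=X_0+Y$ is closed, hence convex by (C). Since $X_0$ contains the exterior of a ball, $X_0=X$. □

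We next view the cone from a distant vertex. Let $|c_k|\to\infty$ with $\operatorname{dist}(c_k,\Sigma)$ bounded. Along a subsequence, $c_k/|c_k|\to z\in\Sigma$ and the sets $c_k+K_\pm$ converge to nonempty closed sets $H_\pm$. Convergence here means locally uniform convergence of the distance functions [13, Ch. 4]. We call $(H_+,H_-)$ a *limit pair with direction $z$*, and set $O_\pm:=V\setminus H_\mp$. The following properties are immediate.

- $H_+\cup H_-=V$, and so $O_\pm\subset\operatorname{int}H_\pm$.
- Each compact subset of $O_\pm$ lies in $c_k+U_\pm$ for large $k$.
- Each point of $H_\pm$ is the limit of a sequence $v_k\in c_k+U_\pm$.
- $H_\pm+\mathbb Rz=H_\pm$, as one sees by dilating about $c_k$ with ratio $1-t/|c_k|$.
- Translates of a limit pair are limit pairs, and so is $(-H_+,-H_-)$.

We call $K$ *flat* if every limit pair consists of two opposite closed half-spaces. This holds when $\Sigma\setminus\{0\}$ is a $C^1$ hypersurface, because limit pairs are limits of magnifications of $(K_+,K_-)$ near nonzero points of $\Sigma$. The next lemma derives flatness from convexity alone.

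**Lemma 2.** *If $K$ has signature $(p,q)$ and satisfies (C), then $K$ is flat.*

*Proof.* Consider a limit pair, and let $v\in H_-$. Take $v_k\in c_k+U_-$ with $v_k\to v$. Choose a $q$-dimensional subspace $L_k\subset U_-\cup\{0\}$ containing $v_k-c_k$. It is the graph of a linear map $g_k:Y\to X$ with $\|g_k\|\le\lambda$. Passing to a subsequence, $L_k$ converges to an entire negative subspace $L$. Since $L_k\cap K_+=\{0\}$,

$$
A\text{ positive},\ \ x\in X,\ \ c_k+x\in A\quad\Longrightarrow\quad A\cap(v_k+x+L_k)=\{c_k+x\}.\tag{3}
$$

We first show that $v\notin\operatorname{int}H_+$. After a translation, suppose that $v=0$ and $\delta\mathbb B_X\subset H_+$ for some $\delta>0$. Let $P$ be a finite $\varepsilon$-net in $\delta\mathbb B_X$, with $\lambda^2\varepsilon<\delta$. Approximate its points by points of $c_k+K_+$, obtaining sets $P_k$.

Differences of distinct points of $P$ lie in $U_+$, so $P_k\cup\{c_k\}$ is positive for large $k$. By Lemma 1 it lies in an entire positive set $A_k=\operatorname{gph}f_k$, and

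$$
\limsup_k\ \max_{\delta\mathbb B_X}|f_k|\le\lambda\varepsilon .
$$

Write $v_k=x_k+y_k$. For large $k$ the map $x\mapsto x_k+g_k(f_k(x)-y_k)$ sends $\delta\mathbb B_X$ into itself. Its Brouwer fixed points give a bounded sequence of points of $A_k\cap(v_k+L_k)$, contradicting (3).

By symmetry we obtain, for every limit pair,

$$
\operatorname{int}H_\pm=O_\pm,\qquad H_\pm=\operatorname{cl}O_\pm.\tag{4}
$$

Next we prove that

$$
a,a'\in O_\pm,\quad a-a'\in U_\pm+\mathbb Rz\quad\Longrightarrow\quad[a,a']\subset O_\pm.\tag{5}
$$

Take the upper signs. By invariance along $z$ we may assume $a-a'\in U_+$. Choose $\rho>0$ with $\{a,a'\}+\rho\mathbb B_X\subset O_+$. For large $k$ the set $\{a,a'\}\cup(c_k+\rho\mathbb B_X)$ is positive, so it lies in an entire positive set $A_k$. A subsequence of $(A_k)$ converges to an entire positive set $A\ni a,a'$.

Let $v\in H_-$, with $v_k,L_k,L$ as above. We claim that $A$ misses the open set

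$$
v+\{x\in X:|x|<\rho\}+L .
$$

Indeed, a point of $A$ in this set would be a limit of points $u_k\in A_k\cap(v_k+\xi_k+L_k)$ with $\xi_k\in\rho\mathbb B_X$. Then (3) would give $u_k=c_k+\xi_k$, which is unbounded. Hence $v\notin\operatorname{cl}(A-L)$. This last set is convex by (C) and contains $a,a'$, so $v\notin[a,a']$. This proves (5).

Now we show that $U_++\mathbb Rz$ is dense for each unit vector $z\in\Sigma$. Let $G$ be the complement of its closure. Then $G$ is open and symmetric, $G+\mathbb Rz=G$, and $G\subset U_-$. Take a limit pair generated by a subsequence of $c_k=kz$. For this pair $G\subset H_-$, so $G\subset O_-$ by (4). If $a\in G$, then (5) applied to $a$ and $-a$ gives $0\in O_-$. But $0\in kz+K_+$ for every $k$, so $0\in H_+$. Thus $G=\emptyset$. Similarly $U_-+\mathbb Rz$ is dense.

Return to an arbitrary limit pair. By (4), (5) and the density just proved, $H_+$ and $H_-$ are convex. They cover $V$ and have disjoint nonempty interiors, so they are opposite half-spaces. □

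We call $\nu\ne0$ a *normal with direction $z$* if the half-spaces $\{\pm\langle\nu,\cdot\rangle\ge0\}$ form a limit pair with direction $z$. Then $\langle\nu,z\rangle=0$, and nonzero multiples of $\nu$ are also normals. If $K$ is flat, the sequence $c_k=kz$ shows that each unit vector $z\in\Sigma$ is the direction of a normal.

From now on a very small part of Minty's theorem will suffice.

**(M)** *Every positive set with at most three points lies in an entire positive set.*

**Lemma 3.** *Let $K$ be split and satisfy (M). Let $\nu,\nu'$ be normals, the second with direction $z'$. Then there are $s\in\{-1,1\}$ with $s\langle\nu,z'\rangle\ge0$ and an entire positive set $A\ni0$ such that*

$$
\langle\nu,a\rangle\ge0\quad\text{and}\quad s\langle\nu',a\rangle\ge0\qquad\forall a\in A.
$$

*Proof.* Let $(c_k)$, $(H_+,H_-)$ and $(c_k')$, $(H_+',H_-')$ be the sequences and limit pairs of $\nu$ and $\nu'$.

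Every positive set $P\subset H_+$ with at most two points lies in an entire positive subset of $H_+$. To see this, note that $P+\varepsilon\nu\subset O_+$ for $\varepsilon>0$. Hence $(P+\varepsilon_k\nu)\cup\{c_k\}$ is positive for large $k$ if $\varepsilon_k\downarrow0$ slowly enough. Its entire extensions lie in $c_k+K_+$, and we take a subsequential limit of them.

Since $0\in H'_+$, we may change $(c_k')$ by a null sequence so that $c_k'\in K_+$. Along a subsequence there is a fixed sign $s$ with $s\langle\nu,c_k'\rangle\ge0$. The positive set $\{0,sc_k'\}$ then lies in an entire positive set $A_k\subset H_+$. We have $A_k\subset s(c_k'+K_+)$, so any subsequential limit of $(A_k)$ contains $0$ and lies in $H_+\cap sH_+'$. □

Let $\Omega$ be the set of all $\nu\ne0$ for which there is an odd continuous map from the unit sphere of $Y$ into $U_-\cap\nu^\perp$. This set serves as a dual of $U_+$. A subset of $V\setminus\{0\}$ that is invariant under nonzero scalars will be called *line-connected* if its image in projective space meets each projective line in a connected, possibly empty, set.

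**Lemma 4.** *Let $K$ be split and flat, and assume (M). Then $\Omega$ is open, invariant under nonzero scalars and line-connected, with $X\setminus\{0\}\subset\Omega$ and $Y\cap\operatorname{cl}\Omega=\{0\}$. Every nonzero point of $\operatorname{bd}\Omega$ is a normal. Moreover, for $\nu,\nu',s$ as in Lemma 3,*

$$
\alpha\nu+\beta s\nu'\notin\Omega\qquad\forall\alpha,\beta\ge0.\tag{6}
$$

*Proof.* Invariance is clear. Openness follows by projecting an odd map onto a nearby hyperplane. For $\nu\in X\setminus\{0\}$, the inclusion of the sphere of $Y$ is an admissible map. We claim that

$$
\nu\in\Omega,\ \ A\ni0\text{ entire and positive}\quad\Longrightarrow\quad\inf_{a\in A}\langle\nu,a\rangle<0.\tag{7}
$$

Let $A=\operatorname{gph}f$. Extend the odd map associated with $\nu$ by homogeneity to $\gamma=\gamma_X+\gamma_Y:Y\to\nu^\perp$. For $t\in[\frac12,1]$ put

$$
\Theta_t(y):=\gamma_Y(y)-f\big(t\gamma_X(y)\big)+f\big((t-1)\gamma_X(y)\big).
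$$

If $\Theta_t(y)=0$, then $\gamma(y)\in A-A\subset K_+$, which is impossible for $|y|=1$. The map $\Theta_{1/2}$ is odd. By Borsuk's theorem and homotopy invariance [4, Ch. 1], $\Theta_1=\gamma_Y-f\circ\gamma_X$ has nonzero degree on $\mathbb B_Y$. Hence for every small $w=w_X+w_Y$, the map $\gamma_Y+w_Y-f(\gamma_X+w_X)$ has a zero; that is, $\gamma(y)+w\in A$ for some $y$. Taking $w=-\varepsilon\nu$ gives (7).

Lemma 3 and (7) imply (6). If $\nu$ is close to a nonzero vector of $Y$, the orthogonal projection of $X$ onto $\nu^\perp$ is an entire positive subspace. Then (7) gives $\nu\notin\Omega$, and so $Y\cap\operatorname{cl}\Omega=\{0\}$.

Now let $\nu_0\in\operatorname{bd}\Omega$ be a unit vector, and let $\pi$ be the orthogonal projection onto $W:=\nu_0^\perp$. Define

$$
d(u):=\operatorname{dist}(u,K_-)-\operatorname{dist}(u,K_+),\qquad\xi(u):=\int_{\mathbb B_W}d(u+v)\,v\,dv\in W.
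$$

The function $d$ is even and Lipschitz, it is negative exactly on $U_-$, and $|d|=\operatorname{dist}(\cdot,\Sigma)$. The map $\xi$ is odd and continuous. It is bounded because $\int_{\mathbb B_W}v\,dv=0$.

Choose unit vectors $\nu_j\in\Omega$ with $\varepsilon_j:=|\nu_j-\nu_0|\to0$, and corresponding odd maps $\gamma_j$ normalized by $|\gamma_j|=1$. Then $|\gamma_j-\pi\gamma_j|\le\varepsilon_j$. The odd maps $\eta_j:=\varepsilon_j^{-1/2}\pi\gamma_j$ take values in $W$, tend uniformly to infinity, and satisfy $d\circ\eta_j\le\varepsilon_j^{1/2}$. Since $\nu_0\notin\Omega$, the odd map $\eta_j-\xi\circ\eta_j$ does not take all its values in $U_-$. Thus there are $u_j\in W$ with

$$
|u_j|\to\infty,\qquad d(u_j)\le\varepsilon_j^{1/2},\qquad d\big(u_j-\xi(u_j)\big)\ge0.
$$

In particular $(d(u_j))$ is bounded. Apply flatness to $c_j=-u_j$. Along a subsequence, $d(u_j+\cdot)$ converges locally uniformly to $\alpha+\langle\nu,\cdot\rangle$, where $\nu$ is a unit normal and $\alpha\le0$. Therefore $\xi(u_j)\to\kappa\pi\nu$ for a constant $\kappa>0$, and

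$$
0\le\alpha-\kappa|\pi\nu|^2 .
$$

Hence $\pi\nu=0$, and $\nu_0=\pm\nu$ is a normal.

Finally, suppose that $\Omega$ meets a projective line in a disconnected set. The endpoints of one component are represented by independent vectors $\nu,\nu'\in\operatorname{bd}\Omega$, and both arcs between them meet $\Omega$. As $\nu$ and $\nu'$ are normals, this contradicts (6). □

**Lemma 5.** *Let $V=X\oplus Y$ with $\dim X,\dim Y\ge2$. Let $\Omega\subset V\setminus\{0\}$ be open, invariant under nonzero scalars and line-connected, with $X\setminus\{0\}\subset\Omega$ and $Y\cap\operatorname{cl}\Omega=\{0\}$. Then $\Omega=\{Q>0\}$ for a quadratic form $Q$ which is positive definite on $X$ and negative definite on $Y$.*

*Proof.* The complement of $\Omega$ also meets projective lines in connected sets. So does $\Omega':=V\setminus\operatorname{cl}\Omega$. Otherwise there would be independent $u,u'\in\operatorname{cl}\Omega$ and $\beta>0$ with $u+u'\in\Omega'$ and $u-\beta u'\in\Omega'$, and moving $u,u'$ slightly into $\Omega$ would contradict the hypothesis. Consequently:

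$$
\text{if }G\in\{\Omega,\ \Omega',\ V\setminus\Omega\}\text{ and }0\ne h\notin G,\text{ then lines parallel to }h\text{ meet }G\text{ in intervals.}\tag{8}
$$

For $x\in X\setminus\{0\}$, the set $\{y\in Y:x+y\in\Omega\}$ is a bounded open convex neighbourhood of $0$. Let $m(x+y)$ be its gauge at $y$. For $y\ne0$, the set $\{x\in X:x+y\notin\Omega\}$ is a bounded closed convex neighbourhood of $0$, and its gauge at $x\ne0$ is $1/m(x+y)$. Moreover, $m(x+y)$ lies between two positive constant multiples of $|y|/|x|$.

It follows that $m$ is locally Lipschitz on $V\setminus(X\cup Y)$. On this set $\Omega=\{m<1\}$ and $\Omega'=\{m>1\}$. In particular $\Omega\cup\Omega'$ is dense and $V\setminus\Omega=\operatorname{cl}\Omega'$.

By Rademacher's theorem and homogeneity in $y$, the function $m$ has a derivative $\ell\ne0$ at some point $e$ with $m(e)=1$. Since $m$ is invariant under nonzero scalars, $\ell(e)=0$. Write $\ker\ell=W\oplus\mathbb Re$, and fix $o$ with $\ell(o)=1$. For $w\in W$,

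$$
m(o+w+te)=1+1/t+\mathrm o(1/|t|)\qquad(|t|\to\infty).
$$

By (8) there are finite functions $\varphi\le\psi$ on $W$ such that

$$
o+w+te\in\Omega\iff t<\varphi(w),\qquad o+w+te\in\Omega'\iff t>\psi(w).\tag{9}
$$

Consider the closed sets

$$
\Gamma_+:=\{h\in W:h+\mathbb Re\subset\operatorname{cl}\Omega\},\qquad\Gamma_-:=\{h\in W:(h+\mathbb Re)\cap\Omega=\emptyset\},
$$

which are invariant under real scalars. They cover $W$. Indeed, if $u=h+\tau e\in\Omega$, then $u\pm\varepsilon o\in\Omega$ for small $\varepsilon>0$. By (9), $u\pm\varepsilon o\mp te\in\Omega$ for all $t\ge0$, and letting $\varepsilon\to0$ gives $h\in\Gamma_+$. Neither set equals $W$, because $\ker\ell$ meets both $X$ and $Y$ nontrivially. Hence both have nonempty interior.

By (8) and (9), $\varphi$ is concave along every direction in $\Gamma_-$, and $\psi$ is convex along every direction in $\Gamma_+$. Each of these sets contains a basis of $W$, and finite separately convex functions are continuous. Thus $\varphi$ and $\psi$ are continuous, and the density of $\Omega\cup\Omega'$ gives $\varphi=\psi$. By (F1), $\Gamma_+\cap\Gamma_-$ contains a basis of $W$. In the corresponding coordinates $\varphi$ is separately affine, so it is a polynomial.

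The Hessian form of $\varphi$ at any point is nonnegative on $\Gamma_+$ and nonpositive on $\Gamma_-$. If some Hessian $r$ is nonzero, it is therefore indefinite, and (F2) gives $D^2\varphi(w)=\mu(w)r$ for a polynomial $\mu$. Symmetry of third derivatives yields

$$
\partial_h\mu\cdot r(h',\cdot)=\partial_{h'}\mu\cdot r(h,\cdot)\qquad\forall h,h'\in W.
$$

As $r$ has rank at least two, $\mu$ is constant. So in all cases $\deg\varphi\le2$.

The formula $Q(so+w+te):=s^2\varphi(w/s)-st$ now defines an indefinite quadratic form. Outside $\ker\ell$, the sets $\Omega$ and $\Omega'$ coincide with $\{Q>0\}$ and $\{Q<0\}$. An indefinite form takes both signs near each of its zeros, so $\Omega\subset\{Q>0\}$ and $\Omega'\subset\{Q<0\}$. Since $V\setminus\Omega=\operatorname{cl}\Omega'$, the first inclusion is an equality. □

**Theorem 6.** *Let $K$ be split of type $(p,q)$ with $p,q\ge2$. Assume that $\Sigma\setminus\{0\}$ is a $C^1$ hypersurface or, more generally, that $K$ is flat. The following are equivalent:*

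*(i) every maximal positive set is entire;*

*(ii) every positive set with at most three points lies in an entire positive set;*

*(iii) $K$ is quadratic.*

*Proof.* Assume (iii). The form is nondegenerate, so in suitable coordinates $K=\{(x,y)\in\mathbb R^p\times\mathbb R^q:|y|\le|x|\}$. By Kirszbraun's theorem [6], a maximal positive set is the graph of a nonexpansive map on all of $\mathbb R^p$. In these coordinates $Y$ is the graph of a strict contraction $\mathbb R^q\to\mathbb R^p$. The Banach fixed point theorem shows that the maximal set meets every translate of $Y$, which is (i). Zorn's lemma gives (i) $\Rightarrow$ (ii).

Assume (ii). By Lemmas 4 and 5, $\Omega=\{Q>0\}$, where $Q=\langle M\cdot,\cdot\rangle$ and $M$ is symmetric and invertible, with $p$ positive eigenvalues. Every nonzero zero of $Q$ lies in $\operatorname{bd}\Omega$, and hence is a normal.

Let $z\in\Sigma$ be a unit vector and $\nu'$ a normal with direction $z$. If $Q(\nu)=0$ and $\langle\nu,z\rangle>0$, then (6) gives $Q(\nu+t\nu')\le0$ for all $t\ge0$, and so $\langle\nu,M\nu'\rangle\le0$. Applying this also to $-\nu$, we get

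$$
Q(\nu)=0\quad\Longrightarrow\quad\langle\nu,z\rangle\langle\nu,M\nu'\rangle\le0.\tag{10}
$$

Put $u:=z-M\nu'$. On $u^\perp$ the two factors in (10) agree, so all zeros of $Q$ in $u^\perp$ are orthogonal to $z$. Since $p,q\ge2$, the form $Q$ is indefinite on $u^\perp$, and by (F1) these zeros span $u^\perp$. Thus $z\in\mathbb Ru$, and $M\nu'=cz$ for some $c\neq0$. Consequently

$$
Q^*(z):=\langle M^{-1}z,z\rangle=c^{-1}\langle\nu',z\rangle=0 .
$$

We have proved that $\Sigma\subset\{Q^*=0\}$. The sets $\{Q^*>0\}$ and $\{Q^*<0\}$ are connected, again because $p,q\ge2$, so each lies in $U_+$ or in $U_-$. Their union is dense, so one lies in $U_+$ and the other in $U_-$. Hence $K=\{Q^*\ge0\}$ or $K=\{-Q^*\ge0\}$. □

Flatness cannot be omitted here. The cone $\{\|y\|_\infty\le\|x\|_\infty\}$ satisfies (i), since Lipschitz maps into $\ell_\infty^q$ extend coordinatewise. In the main theorem no such hypothesis is needed, because Lemma 2 supplies it.

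A closed pointed convex cone with nonempty interior is *smooth* if it has exactly one supporting hyperplane at each nonzero boundary point.

**Theorem 7.** *Let $K$ be a double cone of signature $(p,q)$ in a finite-dimensional space. The following are equivalent:*

*(a) ${}^{ic}(A-B)={}^{ic}(\operatorname{co}(A-B))$ for every maximal positive $A$ and every maximal negative $B$;*

*(b) $\operatorname{cl}(A-B)$ is convex for all such $A$ and $B$;*

*(c) $\operatorname{cl}(A-B)$ is convex for all such $A$ and $B$ of which one is a linear subspace;*

*(d) $K$ is quadratic, or one of $K_+,K_-$ equals $C\cup(-C)$ for a smooth convex cone $C$.*

*The second alternative in (d) can occur only if $\min\{p,q\}=1$.*

*Proof.* The last assertion holds because some hyperplane meets $C\cup(-C)$ only at $0$. The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) follow from (1).

Assume (c). By Lemmas 1 and 2, $K$ satisfies (M) and is flat. If $p,q\ge2$, Theorem 6 gives (d). By symmetry it remains to treat $p=1$. Identify $X$ with $\mathbb R$ and put $C:=\{x+y\in K:x\ge0\}$. Then $K=C\cup(-C)$ and $C=\operatorname{cl}(\operatorname{int}C)$.

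Suppose that some point of $\operatorname{co}(\operatorname{int}C)$ is not in $C$. It belongs to $U_-$, and hence to a hyperplane $L$ with $L\cap K=\{0\}$. Then there are $c,c'\in\operatorname{int}C$ on opposite sides of $L$. For large $R$ the set $\{0,c,Rc'\}$ is positive, so it lies in an entire positive set $\operatorname{gph}f$. The chords

$$
(s-t)+\big(f(s)-f(t)\big),\qquad s>t,
$$

form a connected subset of $K\setminus\{0\}$ containing $c$ and $Rc'$. This subset must meet $L$, a contradiction. Therefore $C$ is convex, and it is pointed by (2). For $0\ne z\in\operatorname{bd}C$, the sets $-kz+K$ converge to the tangent cone of $C$ at $z$. By flatness this is a half-space, so $C$ is smooth.

Now assume (d), and first let $K$ be quadratic. In the coordinates used for Theorem 6, $A$ and $B$ are the graphs of nonexpansive maps $f:\mathbb R^p\to\mathbb R^q$ and $g:\mathbb R^q\to\mathbb R^p$. Up to a reflection, $A-B$ is the image of

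$$
\Phi(x,y):=\big(x-g(y),\,y-f(x)\big).
$$

This map is continuous and monotone, hence maximal monotone. Every maximal monotone operator $S$ on a Euclidean space satisfies ${}^{ic}(\operatorname{dom}S)={}^{ic}(\operatorname{co}(\operatorname{dom}S))$ ([9], [18, Cor. 6]). Applying this to $\Phi^{-1}$ gives (a).

Finally let $K=C\cup(-C)$ with $C$ smooth. We may write $C=\{(x,y)\in\mathbb R\times Y:x\ge\sigma(y)\}$, where $\sigma$ is sublinear, and is positive and $C^1$ outside $0$. Positive and negative sets are the graphs of maps $f$ and $g$ satisfying, respectively,

$$
\sigma\big(f(x)-f(x')\big)\le x-x'\quad(x>x'),\qquad\qquad g(y)-g(y')\le\sigma(y-y').
$$

Maximal sets are entire. Indeed, $f$ extends affinely across the bounded gaps of its closed domain and constantly across the unbounded ones, while $g$ extends by $y\mapsto\inf_{y'}\{g(y')+\sigma(y-y')\}$. Therefore

$$
A-B=\{(\theta_u(x),u):x\in\mathbb R,\ u\in Y\},\qquad\theta_u(x):=x-g\big(f(x)-u\big).
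$$

Each $\theta_u$ is continuous and nondecreasing. As $g$ is Lipschitz, $\beta(u):=\sup\theta_u$ is either identically $+\infty$ or finite everywhere.

In the finite case $|f(x)|\to\infty$ as $x\to+\infty$. Choose $x_k\to+\infty$ with $f(x_k)/|f(x_k)|\to e$. For fixed $x',u,u'$ and large $k$,

$$
\begin{aligned}
\theta_u(x_k)&\ge x_k-g\big(f(x')-u'\big)-\sigma\big(f(x_k)-f(x')+u'-u\big)\\
&\ge\theta_{u'}(x')-\langle\nabla\sigma(e),u'-u\rangle+\mathrm o(1).
\end{aligned}
$$

Thus $\beta(u)\ge\beta(u')-\langle\nabla\sigma(e),u'-u\rangle$. Exchanging $u$ and $u'$ shows that $\beta$ is affine. The same argument for $-A$ and $-B$ shows that $\alpha(u):=\inf\theta_u$ is affine or identically $-\infty$. When both functions are finite, $\beta-\alpha$ is affine and nonnegative, hence constant.

It follows that $A-B$ is a hyperplane, or lies between the open convex set $\{(s,u):\alpha(u)<s<\beta(u)\}$ and its closure. In both cases (a) holds by (1). □

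We now return to operators. Let $E,F$ be spaces of dimension $n$, and let $K\subset E\times F$ be a double cone. Call $S:E\rightrightarrows F$ *$K$-monotone* if $\operatorname{gph}S$ is positive. Put $R(x,y):=(x,-y)$. The condition $R(K_+)=K_-$ says that the negative sets are exactly the graphs of the operators $-T$ with $T$ $K$-monotone.

**Corollary 8.** *Let $K\subset E\times F$ have signature $(n,n)$ and satisfy $R(K_+)=K_-$. Then $\operatorname{gph}S-\operatorname{gph}(-T)$ has convex closure for all maximal $K$-monotone $S,T$ if and only if*

$$
K=\{(x,y):b(x,y)\ge0\}
$$

*for a nondegenerate bilinear form $b$. In that case $b$ identifies $F$ with $E^*$, and $K$-monotonicity is ordinary monotonicity.*

*Proof.* Sufficiency follows from Theorem 7. Conversely, that theorem gives $K=\{Q\ge0\}$ with $Q$ nondegenerate; for $n=1$, note that both alternatives in (d) are quadratic. By (F2), $-Q\circ R=\mu Q$ with $\mu\ge0$, and $R^2=\mathrm{Id}$ forces $\mu=1$. Hence $Q$ vanishes on $E\times\{0\}$ and on $\{0\}\times F$, so it is a bilinear form on $E\times F$. □

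The next corollary applies to arbitrary norms. Recall that $S:E\rightrightarrows E$ is accretive if $\|x+ty\|\ge\|x\|$ for all $t>0$ and all $(x,y)\in\operatorname{gph}S-\operatorname{gph}S$.

**Corollary 9.** *Let $X,Y,E$ be nonzero finite-dimensional normed spaces.*

*(i) Consider nonexpansive maps $f$ from a subset of $X$ into $Y$, and $g$ from a subset of $Y$ into $X$, which have no proper nonexpansive extension. The set*

$$
\{(x-g(y),\,f(x)-y):x\in\operatorname{dom}f,\ y\in\operatorname{dom}g\}
$$

*has convex closure for all such $f,g$ if and only if both spaces are Euclidean, or one is one-dimensional and the other is smooth.*

*(ii) The set $\operatorname{gph}S-\operatorname{gph}(-T)$ has convex closure for all maximal accretive $S,T$ on $E$ if and only if $E$ is Euclidean.*

*Proof.* (i) Let $K:=\{\|y\|\le\|x\|\}$. If $\|y\|<\|x\|$, the Hahn–Banach theorem gives a linear strict contraction sending $x$ to $y$. By symmetry, $K$ has signature $(\dim X,\dim Y)$. If $K$ is quadratic, the sections of $K_+$ and $K_-$ parallel to $Y$ and $X$ are ellipsoids, so both norms are Euclidean. The converse is clear. The other alternative in (d) is the second case of the statement.

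(ii) For $x\ne0$ let $J(x)$ be the set of norm-one functionals $j$ with $j(x)=\|x\|$. The closed cone $K$ that defines accretivity has complement $R(U)$, where

$$
U:=\{(x,y):x\ne0,\ j(y)>0\ \ \forall j\in J(x)\}
$$

is open and contained in $K$. If $0\ne(x,y)\in K$, then $(x+ty,\ y+t(x+ty))\in U$ for $t>0$. Hence $K=\operatorname{cl}U$, $K_-=R(K)$ and $U_+=U$.

Let $(x_0,y_0)\in U$ with $\|x_0\|=1$, and fix $j_0\in J(x_0)$. The linear map

$$
M_tx:=j_0(x)y_0+t\big(x-j_0(x)x_0\big)
$$

sends $x_0$ to $y_0$. For $\|x\|=1$ and $j\in J(x)$,

$$
j(M_tx)=j_0(x)j(y_0)+t\big(1-j_0(x)j(x_0)\big).
$$

The coefficient of $t$ is nonnegative. When it vanishes, $j_0(x)j\in J(x_0)$, so the first term is positive. By compactness, $\operatorname{gph}M_t\subset U\cup\{0\}$ for large $t$. Thus $K$ has signature $(n,n)$, where $n=\dim E$.

If the convexity property holds, Corollary 8 shows that each $j\in J(x)$ is a positive multiple of $b(x,\cdot)$. So the norm is smooth, and the differential form $b(x,dx)$ vanishes along the unit circle of every two-dimensional subspace. By Green's formula $b$ is symmetric on each such subspace. Then $b(x,x)$ is a positive constant on the unit sphere, and $E$ is Euclidean. Conversely, in a Euclidean space accretivity is monotonicity. □

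Our last result locates the role of the quadratic form. For entire sets, the interior version of the convexity property holds for many nonquadratic cones, for instance $\{\|y\|\le\|x\|\}$ with any two smooth norms; compare [11]. What these cones lack, by Theorem 6 when $p,q\ge2$, is that maximal sets be entire.

**Proposition 10.** *Let $K$ be split and flat. Assume that $tx+y\in U_-$ whenever $0\ne x+y\in K_-$ and $0\le t<1$. Then $\operatorname{int}(\operatorname{co}(A-B))\subset A-B$ for every entire positive $A$ and every entire negative $B$.*

*Proof.* Let $A=\operatorname{gph}f$, $B=\operatorname{gph}g$ and $B_t:=\operatorname{gph}(tg)$ for $0\le t<1$. The set $B_t-B_t$ lies in a closed cone meeting $K_+$ only at $0$. Therefore the map

$$
x+y\mapsto(x+f(x))-(tg(y)+y)
$$

is bi-Lipschitz on $V$, and it is onto by invariance of domain.

Let $w\notin A-B$ and $t_k\uparrow1$, and choose $c_k\in A\cap(w+B_{t_k})$. Then $|c_k|\to\infty$, since a cluster point would lie in $A\cap(w+B)$. We have $A\subset c_k+K_+$ and $w+B_{t_k}\subset c_k+K_-$. So a subsequence generates a limit pair with $A\subset H_+$ and $w+B\subset H_-$. By flatness a hyperplane separates $A$ from $w+B$, and thus $w\notin\operatorname{int}(\operatorname{co}(A-B))$. □

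**Open problem.** Does Theorem 7 remain true if $K$ is only assumed to be split? Is there a corresponding classification in infinite-dimensional reflexive spaces?

For the first question, the proofs above give a positive answer when $\Sigma\setminus\{0\}$ is a $C^1$ hypersurface and $p,q\ge2$. For the second, our arguments use finite dimension through compactness and degree theory.
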